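# Ballast: A Complete Rewrite Table for Linear Bit-Vector Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keel, a verified in-kernel proof checker for proof-carrying BPF, keeps its bit-vector rewrite rules in a table that is expected to grow with the solver. We ask whether the table can stop growing. We answer the question for Keel's functional checker with its caps on widths and indices lifted and with operators of fixed arity.

First, we consider addition, subtraction and the bitwise operators on operands of one common width. Two identities, added to the laws of abelian groups and Boolean algebras, imply every conditional equation that holds at all widths. Second, we give one finite table, Ballast, that refutes every unsatisfiable *linear* formula in $2^{O(n)}$ steps, whatever its widths. Linear formulas may mix widths and use comparisons, but multiply, divide and shift only by constants. The weight $n$ counts subterms, bits of constants, and the distances by which bits are moved. Every sound linear entry of bounded weight is therefore redundant up to a constant factor. Third, each of the nine operators that we restrict needs a restriction. Against any sound polynomial-time checker, one sound entry that uses such an operator freely shortens some certificates exponentially.

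## 1 Introduction

**The rewrite table and its growth.** In proof-carrying BPF, the kernel checks refutations produced by an untrusted SMT solver [2]. Cai, Chang and Nagarakatte [1] built Keel, a verified checker for these refutations. Keel stores rewrite rules as entries of a table, so a new entry needs only its own soundness lemma.

This matters because solvers outgrow tables. The earlier BCF checker had 151 entries and accepted rewrites outside its table unchecked, which allowed forged certificates. Keel adds 13 entries and three special cases, and rejects other rewrites. Its authors expect further additions, and each addition changes the kernel.

**Can the table be frozen?** User space could instead derive each new rewrite from entries that the kernel already has. Bit-blasting does this at a cost that grows with the width. A true replacement for an entry should take a bounded number of steps at every width, as the entry does. We ask whether one finite table can replace all future entries in this sense. Existing procedures for parametric bit-vectors [5, 6, 7] establish that an entry is sound. They do not derive it from a fixed table.

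**Two identities for addition and bitwise operators.** We first show that
$$(x\mid y)+(x\,\&\,y)=x+y \qquad\text{and}\qquad 2(x\,\&\,y)=2x\,\&\,2y$$
account for all width-independent identities that connect addition with the bitwise operators (Theorem 4.1). No induction principle is needed, because induction over bit positions follows from cancellation.

**A last table for linear entries.** We then construct Ballast, which also handles mixed widths, comparisons, extensions, and arithmetic by constants (Theorem 5.1). It covers formulas that are valid at some widths and invalid at others. It can therefore replace any sound linear entry of bounded weight, whatever that entry's side condition says about widths (Corollary 5.2). Its refutations use three of Keel's 50 rules.

**No last table for any unrestricted operator.** Our fragment restricts multiplication, division, remainder, the three shifts, extraction, concatenation and repetition. If any one of them is freed, every sound polynomial-time checker can be beaten exponentially by a single new entry (Theorem 6.1). This result needs no complexity assumption.

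## 2 Background and Motivation

**Terms.** Terms are directed acyclic graphs with SMT-LIB semantics. They are built from:

- variables, Boolean connectives, $=$, $\mathrm{ite}$, and the signed and unsigned comparisons;
- numerals $c{:}w$, the operators ${\sim},\&,\mid,\oplus,+,-$, and the extensions $\mathrm{zext}$ and $\mathrm{sext}$;
- nine *restricted* operators: $\cdot$, $\mathrm{udiv}$, $\mathrm{urem}$, $\ll$, $\gg$, $\gg_a$, $\mathrm{extract}$, $\mathrm{concat}$ and $\mathrm{repeat}$.

We write $\mathbb 1$ for ${\sim}0$, $x\setminus y$ for $x\,\&\,{\sim}y$, and $x\sqsubseteq y$ for $x\setminus y=0$. We write $\mathrm{low}_k(x)$ for $\mathrm{extract}(k-1,0,x)$ and $\mathrm{maj}$ for bitwise majority. An *index* is a number inside an operator, such as a width, an extraction bound, or the value of a numeral.

**Entries and certificates.** An entry has the form $\mathit{lhs}\to\mathit{rhs}$ if $c_1\wedge\dots\wedge c_m$. Its parameters stand for formulas, bit-vector terms and indices. Its indices are arithmetic expressions in the index parameters and the widths $\mathrm{size}(x)$.

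A REWRITE step instantiates an entry, rejects ill-typed terms, and concludes $\mathit{lhs}=\mathit{rhs}$. Conjuncts that compare indices are evaluated. For any other conjunct $c$, either $c$ or $c=\top$ must be a premise. An entry is *sound* if its two sides agree whenever they are well typed and its condition holds.

A certificate for $\varphi$ introduces $\varphi$ by ASSUME and ends in $\bot$. The rule TRUE_ELIM concludes $A$ from $A=\top$. The *size* of a certificate is its number of steps plus its number of distinct terms.

**Definition 2.1 (Linear formula and weight).** A formula is *linear* if the second operand of every multiplication, division, remainder and shift is a numeral. We treat that numeral as an index of the operator. Each distinct subterm has *charge* 1, plus the following surcharge.

| Subterm | Surcharge |
|---|---|
| $c{:}w$, $\;x\cdot c$, $\;x\ \mathrm{udiv}\ c$, $\;x\ \mathrm{urem}\ c$ | bit length of $c$ |
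| $x\ll k$, $\;x\gg k$, $\;x\gg_a k$ | $k$ |
| $\mathrm{extract}(h,l,x)$ | $\min(l,h-l)$ |
| $\mathrm{concat}(x,z)$ | $\mathrm{size}(z)$ |
| $\mathrm{repeat}(k,x)$ | $\mathrm{size}(x)$ |

The *weight* of the formula is the sum of the charges.

**Definition 2.2 (Linear entry).** Choose widths and indices that make an entry well typed and meet its index conditions, and put distinct variables for its other parameters. The resulting *generic instance* is $c_1\Rightarrow\dots\Rightarrow c_j\Rightarrow\mathit{lhs}=\mathit{rhs}$, where $c_1,\dots,c_j$ are the remaining conjuncts. The entry is *linear* if all its generic instances are linear and their weights have a common bound.

**Examples.** The running refinement condition of [1] is linear, and its weight does not depend on the widths 32 and 64. Keel's entry 89, which swaps a comparison, and entry 53, which removes a full-width extraction, are linear. Entry 73 multiplies two parameters and is not. The entry
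$$({\sim}0{:}w)\ \mathrm{urem}\ 3\;\to\;0\quad\text{if } w\bmod 2=0$$
is sound and linear, but it fails at odd widths $w\ge3$. A table that replaces it must use arithmetic facts about the width without visiting every bit.

## 3 High-level Overview

**Model.** Keel caps widths at 255 and computes indices in 32 bits. Under such a cap, any bound is trivially independent of the width. We therefore allow all widths, write indices in binary, and compute with them exactly. Operators have fixed arity, so there are no list parameters. The results concern the functional checker and not the limits of its C implementation. The proofs are not mechanized, and we claim no practical speedup at 32 or 64 bits.

**Laws and derivations.** Ballast contains the modus ponens entry
$$B\to\top\quad\text{if } A\wedge(A\Rightarrow B).$$
Every other entry is a *law*: an entry $\psi\to\top$ whose conditions concern only indices. A *derivation* of $\psi$ is a sequence of REWRITE steps over Ballast that ends in $\psi=\top$. Substituting terms for variables of the same type turns a derivation into a derivation.

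**Proof strategy.** A linear formula describes a finite automaton that reads bit positions upward. Its state at every position is already recorded in the bits of a few terms, such as carry vectors. A set of states is therefore represented by a term, and closure under transitions by a single equation. One law propagates such an invariant across arbitrarily many positions.

Each restricted operator, once freed, can relate bits that are far apart. An entry can then describe a whole run of the checker.

## 4 Two Identities for Addition and Bitwise Operators

In this section, terms use $0,+,-,\&,\mid,{\sim}$ at one unspecified width. The operator $\oplus$ is an abbreviation, $1$ is $-\mathbb 1$, and $2x$ is $x+x$. Let $E$ consist of the abelian group laws for $(0,+,-)$, the Boolean algebra laws for $(\&,\mid,{\sim})$ with least element $0$, and
$$\text{(A1)}\quad (x\mid y)+(x\,\&\,y)=x+y,\qquad\qquad \text{(A2)}\quad 2(x\,\&\,y)=2x\,\&\,2y .$$
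A *conditional equation* is an implication from finitely many equations to an equation.

**Theorem 4.1 (Completeness of $E$).** *A conditional equation between such terms holds at every width if and only if it holds in every model of $E$. In particular, every identity valid at all widths has an equational proof from $E$.*

**Lemma 4.2 (Shifts, induction and carries).** *In every model of $E$:*

1. *$2f(x_1,\dots,x_r)=f(2x_1,\dots,2x_r)$ for each Boolean term $f$ with $f(0,\dots,0)=0$.*
2. *If $x\sqsubseteq 2x$, then $x=0$.*
3. *For all $x,y$ there is $k$ with $k=\mathrm{maj}(x,y,2k)$ and $x+y=x\oplus y\oplus 2k$.*
4. *$-x={\sim}x+{\sim}(2\cdot\mathbb 1)$.*

*Proof.* By (A1), the sum of disjoint elements is their union.

(1) By (A2), doubling preserves $\&$ and hence disjointness. It preserves sums, so it preserves disjoint unions. Since $x$ is the disjoint union of $x\setminus y$ and $x\,\&\,y$, it also preserves $\setminus$. Finally, $f$ is a possibly empty disjoint union of minterms. Each has a positive literal and can thus be written with $\&$ and $\setminus$.

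(2) We have $x+x=2x=x+(2x\setminus x)$. Cancelling gives $x=2x\setminus x$. So $x$ is disjoint from itself, and $x=0$.

(3) From (A1) and $x\mid y=(x\oplus y)+(x\,\&\,y)$ we get $x+y=(x\oplus y)+2(x\,\&\,y)$. Apply this twice. Since $x\,\&\,y$ and $(x\oplus y)\,\&\,c$ are disjoint,
$$x+y+c=(x\oplus y\oplus c)+2\,\mathrm{maj}(x,y,c).$$
Take $c=x\oplus y\oplus(x+y)$, so that $x\oplus y\oplus c=x+y$. Cancelling gives $c=2k$ for $k=\mathrm{maj}(x,y,c)$.

(4) Both $x+{\sim}x$ and $2\cdot\mathbb 1+{\sim}(2\cdot\mathbb 1)$ equal $\mathbb 1$. The second equation gives $\mathbb 1+{\sim}(2\cdot\mathbb 1)=0$, and the first then gives the claim. ∎

*Proof of Theorem 4.1.* The bit-vectors of each width form a model of $E$. Conversely, take a conditional equation that holds at every width. Using $\oplus$, $\mid$ and Lemma 4.2(4), write it as $s=0\Rightarrow t=0$ without the operator $-$.

Introduce symbols $X_1,\dots,X_r$, one for each variable and one for the carry vector of each addition. Introduce a second copy $Y_1,\dots,Y_r$. Working bottom-up, replace each variable by its symbol, and replace the addition $u+v$ with carry symbol $X_a$ by $u\oplus v\oplus Y_a$. Each subterm $u$ becomes a Boolean term $u^*(Y,X)$. Let $\Gamma(Y,X)$ consist of $s^*=0$ and, for each addition, $X_a=\mathrm{maj}(u^*,v^*,Y_a)$.

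For $q,q'\in\{0,1\}^r$, write $q\to q'$ if $\Gamma(q,q')$ holds. A walk $0\to q_0\to\dots\to q_{w-1}$ is the ripple-carry evaluation of a width-$w$ assignment with $s=0$. On the last edge, $t^*$ computes the top bit of $t$, which is $0$ by assumption.

Let $f$ be a Boolean term that is $1$ exactly on the states not reachable from $0$. In particular $f(0)=0$. Over the two-element algebra, $\Gamma(Y,X)$ implies
$$f(X)\sqsubseteq f(Y)\qquad\text{and}\qquad t^*(Y,X)\sqsubseteq f(Y).$$
These implications hold in every Boolean algebra, since each embeds in a power of the two-element one.

Now take a model of $E$ and an assignment with $s=0$. Choose the carries by Lemma 4.2(3) and put $Y_a=2X_a$. Then $\Gamma$ holds and $t=t^*$. By Lemma 4.2(1), $f(Y)=2f(X)$. By Lemma 4.2(2), $f(X)=0$. Hence $f(Y)=0$ and $t=0$. The last claim is Birkhoff's completeness theorem for equational logic. ∎

**Corollary 4.3 (Fixed width).** *An equation between such terms holds at width $w$ if and only if it follows from $E$ and $2^w\cdot\mathbb 1=0$.*

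*Proof.* The added equation holds exactly at widths at most $w$. An identity of width $w$ holds at all these widths, because truncation is a surjective homomorphism. Apply Theorem 4.1 with the added equation as hypothesis. ∎

**An example from the eBPF verifier.** Let $v=(x\setminus m)+(y\setminus m')$. The soundness of the kernel's addition of tristate numbers, proved for all widths in [10], is the identity
$$(x+y)\oplus v\;\sqsubseteq\;\big((v+m+m')\oplus v\big)\mid m\mid m'.$$
By Theorem 4.1, it is an equational consequence of $E$.

## 5 A Complete Table for Linear Formulas

Ballast consists of modus ponens, a finite complete set of Hilbert axiom schemes for the Boolean connectives (including Boolean $=$ and $\mathrm{ite}$), and the laws of Figures 1–3.

**Theorem 5.1 (Completeness of Ballast).** *Ballast is a finite table of sound entries. Every valid linear formula of weight $n$ has a derivation of size $2^{O(n)}$. Every unsatisfiable linear formula of weight $n$ has a certificate of size $2^{O(n)}$ made of one ASSUME step, REWRITE steps over Ballast, and one TRUE_ELIM step. If the largest width is $w$, this certificate has $2^{O(n)}\log(2w)$ bits. All constants are absolute.*

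**Corollary 5.2 (Linear entries are redundant).** *For every sound linear entry $e$ there is a constant $C_e$ with the following property. For every table $T$, a certificate of size $s$ over $T\cup\{e\}$ can be turned into one of size at most $C_e\,s$ over $T\cup\mathrm{Ballast}$ for the same formula. That formula need not be linear.*

We prove the theorem in four layers. We call a size *small* if it is $2^{O(n)}$. In Layers 1–3, $Sx$ denotes $x\ll1$, and $\mid$, $\oplus$ and $\mathrm{maj}$ abbreviate terms in $\&$ and ${\sim}$.

### 5.1 Layer 1: Reading Bits

The term $z\,\&\,{-z}$ isolates the lowest set bit of $z$. Define the formulas
$$x@z\;:=\;\big(x\,\&\,(z\,\&\,{-z})\neq0\big),\qquad [x]_i\;:=\;x@(1\ll i).$$
Thus $[x]_i$ reads bit $i$ of $x$. The formula $x@z$ reads $x$ at the lowest set bit of $z$, and is false if $z=0$.

**Figure 1.** Core laws. All terms have one width $W\ge2$.

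| | Law | Condition |
|---|---|---|
| C1 | $(x\,\&\,y)@z\leftrightarrow x@z\wedge y@z$ | |
| C2 | $({\sim}x)@z\leftrightarrow z\ne0\wedge\neg(x@z)$ | |
| C3 | $z@z\leftrightarrow z\neq0$, and $\mathbb 1@z\leftrightarrow z\ne0$ | |
| C4 | $x=0\Rightarrow\neg(x@z)$ | |
| C5 | $(S(x\setminus y))@z\leftrightarrow (Sx)@z\wedge\neg((Sy)@z)$ | |
| C6 | $(1\ll i)\neq0$ | $i<W$ |
| C7 | $\neg[Sx]_0$, and $[Sx]_{i+1}\leftrightarrow[x]_i$ | $i+1<W$ |
| C8 | $(x\ll p)\sqsubseteq y\wedge Sy\sqsubseteq z\Rightarrow(x\ll(p+1))\sqsubseteq z$ | $p+1<W$ |
| C9 | $(x\ll p)\sqsubseteq x\wedge[x]_i\Rightarrow[x]_j$ | $0<p<W$, $\;i\le j<W$, $\;(j-i)\bmod p=0$ |

Laws C1–C8 are immediate from the meaning of $@$ and of shifts. Law C9 is induction over positions with stride $p$.

**Lemma 5.3 (Case analysis).** *A propositional tautology with $s$ nodes over $m$ atoms has a derivation of size $2^m s^{O(1)}$.*

*Proof.* Write each assignment as a conjunction $\alpha$ of literals. For each node $\psi$, bottom-up, derive $\alpha\Rightarrow\psi$ or $\alpha\Rightarrow\neg\psi$. Each inner node needs one instance of a fixed tautology. Then merge the $2^m$ cases. ∎

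Below, "by cases" means this lemma with $O(n)$ atoms, followed by modus ponens.

**Lemma 5.4 (Reading a bitwise term).** *Let $u$ be built by $\&$ and ${\sim}$ from terms $v_a$. Obtain $u\langle z\rangle$ by replacing $\&,{\sim},v_a$ with $\wedge,\neg,v_a@z$. Then $z\neq0\Rightarrow(u@z\leftrightarrow u\langle z\rangle)$ has a derivation of linear size. If $u$ is built by $\setminus$ alone, the same holds with $(Su)@z$ and $(Sv_a)@z$ in place of $u@z$ and $v_a@z$.*

*Proof.* Each node needs one instance of C1, C2 or C5 and one instance of a fixed tautology. ∎

### 5.2 Layer 2: Local Formulas

Let $X_1,\dots,X_r$ be variables of width $W\geq2$. A *local formula* has the form $H\Rightarrow\Psi$, where:

- $H$ is a conjunction of equations $t=0$, with each $t$ built by $\&$ and ${\sim}$ from the $X_a$ and the $SX_a$;
- $\Psi$ is a propositional combination of Boolean variables and atoms $[X_a]_i$ with $i<W$.

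Fix a local formula with at most $n$ nodes, so that we may assume $r\le n$.

A *state* is an element of $\{0,1\}^r$, and $N=2^r$. Write $q\to q'$ if every $t$ in $H$ vanishes when the $SX_a$ take the bits of $q$ and the $X_a$ take the bits of $q'$. Let $R(A)$ be the set of successors of a set $A$ of states. An assignment to the $X_a$ is a sequence of states $q_0,\dots,q_{W-1}$. It satisfies $H$ exactly when $0\to q_0\to\dots\to q_{W-1}$.

Let $\mathrm{In}_i(A)$ be the disjunctive normal form over the atoms $[X_a]_i$ that says $q_i\in A$. Let $\chi_A$ be a term whose bit $i$ is set exactly when $q_i\in A$. We build $\chi_A$ with $O(rN)$ nodes from $\mathbb 1$ and the $X_a$ using only $\setminus$, and give it the outer form $\mathbb 1\setminus(\cdots)$. By Lemma 5.4, C3 and C6, the formula $\mathrm{In}_i(A)\leftrightarrow[\chi_A]_i$ has a small derivation.

**Lemma 5.5 (Start, step and jump).** *The following have small derivations.*

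1. *$H\Rightarrow\mathrm{In}_0(R(\{0\}))$.*
2. *$H\wedge\mathrm{In}_i(A)\Rightarrow\mathrm{In}_{i+1}(R(A))$, if $i+1<W$.*
3. *$H\wedge\mathrm{In}_i(A)\Rightarrow\mathrm{In}_j(A)$, if $i\le j<W$ and some $p$ with $1\le p\le N$ divides $j-i$ and satisfies $R^p(A)\subseteq A$.*

*Proof.* For (1), read the equations of $H$ at position $0$ by C4, C6 and Lemma 5.4. By C7, all the $[SX_a]_0$ are false. Conclude by cases.

Next, for $R(A)\subseteq B$, we derive
$$H\Rightarrow S\chi_A\sqsubseteq\chi_B.\tag{$*$}$$
The conclusion is $z=0$ for the term $z=S\chi_A\setminus\chi_B$. Instantiate C3, C4 and Lemma 5.4 at this $z$. The resulting formulas imply $(*)$ by the following case analysis on $O(n)$ atoms.

Suppose that $H$ holds and $z\ne0$. Let $q$ and $q'$ list the truth values of the $(SX_a)@z$ and of the $X_a@z$. By C4, $q\to q'$. By C3, $z@z$ holds, so $(S\chi_A)@z$ is true and $\chi_B@z$ is false. The latter gives $q'\notin B$. The outer form of $\chi_A$ forces $(S\mathbb 1)@z$, so the former gives $q\in A$. This contradicts $R(A)\subseteq B$.

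For (2), read $(*)$ at position $i+1$ and use C7.

For (3), we may assume $j>i$, so $p<W$. Apply $(*)$ along the sequence $A,R(A),\dots,R^{p-1}(A),A$. Chain the $p$ results by C8 to get $H\Rightarrow(\chi_A\ll p)\sqsubseteq\chi_A$, and apply C9. ∎

The sequence $R^k(A)$ can have a period that is superpolynomial in $N$. To keep derivations small, we jump along one cycle at a time.

**Lemma 5.6 (Long walks).** *For all $A$ and $i\le j<W$, the formula $H\wedge\mathrm{In}_i(A)\Rightarrow\mathrm{In}_j(R^{j-i}(A))$ has a small derivation.*

*Proof.* Call a state $q$ *cyclic* if $q\in R^p(\{q\})$ for some $1\le p\le N$.

First let $A=\{q\}$ with $q$ cyclic. The sets $R^{kp}(A)$ increase with $k$, and they stay constant once two consecutive ones agree. Hence $A^*=R^{Np}(A)$ satisfies $R^p(A^*)=A^*$. If $j-i\le Np$, use single steps. Otherwise take $Np$ steps, jump by the largest multiple of $p$ that does not pass $j$, and finish with fewer than $p$ steps. The set reached is exactly $R^{j-i}(A)$.

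Now let $A$ be arbitrary. If $j-i\le N$, use single steps. Otherwise put $A_0=A$, and let $A_{k+1}$ be the set of successors of the non-cyclic members of $A_k$. Then $A_k\subseteq R^k(A)$. A walk with $N$ edges repeats a state, so it meets a cyclic state before its last position. Hence $A_N=\emptyset$.

For $k=N,\dots,0$ we derive
$$H\wedge\mathrm{In}_{i+k}(A_k)\Rightarrow\mathrm{In}_j(R^{j-i}(A)).$$
The case $k=N$ is trivial. For $k<N$, each cyclic $q\in A_k$ is covered by the first part, because $R^{j-i-k}(\{q\})\subseteq R^{j-i}(A)$. The non-cyclic members are covered by one step and the case $k+1$. We combine these by cases on the bits at three positions. In total, Lemma 5.5 is used $N^{O(1)}$ times. ∎

**Lemma 5.7 (Local completeness).** *Every valid local formula has a small derivation.*

*Proof.* Let $0=i_1<\dots<i_m=W-1$ list the positions in $\Psi$ together with the two ends. Fix an assignment $\alpha$ to the atoms of $\Psi$ that falsifies $\Psi$. Let $F_s$ be the set of states that agree with $\alpha$ at position $i_s$. Put
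$$B_1=R(\{0\})\cap F_1,\qquad B_{s+1}=R^{\,i_{s+1}-i_s}(B_s)\cap F_{s+1}.$$
Lemmas 5.5(1) and 5.6 give small derivations of $H\wedge\alpha\Rightarrow\mathrm{In}_{i_s}(B_s)$ for each $s$ in turn.

A member of $B_m$ would be the end of a walk $0\to q_0\to\dots\to q_{W-1}$ that agrees with $\alpha$. That walk would falsify $H\Rightarrow\Psi$. So $B_m=\emptyset$, and we have derived $H\Rightarrow\neg\alpha$. There are at most $2^n$ choices of $\alpha$, and $H\Rightarrow\Psi$ follows by cases. ∎

### 5.3 Layer 3: Primitive Formulas

A formula is *primitive* if it uses only variables, Boolean connectives, $=$, $\mathrm{ite}$, $0$, ${\sim}$, $\&$, $+$, $\mathrm{zext}$, $\mathrm{low}_k$ and single-bit extraction.

Let $W$ be one more than its largest width. Write $\hat x$ for the zero extension of $x$ to width $W$. The mask $h_w={\sim}\mathrm{zext}(W-w,{\sim}0{:}w)$ has ones exactly at positions $w$ and above. Write $x\doteq y$ for $x\oplus y=0$.

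**Figure 2.** Track laws. Here $w=\mathrm{size}(u)$. Each law has an index parameter $W$ that must exceed the widths of $u$ and its operands.

| Subterm $u$ | Laws | Auxiliary term |
|---|---|---|
| any bit-vector term | $\hat u\,\&\,h_w=0$; $\;Sh_w\sqsubseteq h_w$; $\;\neg[h_w]_{w-1}$; $\;[h_w]_w$ | |
| $0$ | $\hat u=0$ | |
| ${\sim}x$ | $\hat u\doteq({\sim}\hat x)\setminus h_w$ | |
| $x\,\&\,z$ | $\hat u\doteq\hat x\,\&\,\hat z$ | |
| $\mathrm{zext}(k,x)$, $\;\mathrm{low}_w(x)$ | $\hat u\doteq\hat x\setminus h_w$ | |
| $\mathrm{extract}(i,i,x)$ | $[\hat u]_0\leftrightarrow[\hat x]_i$ | |
| $x+z$ | $c\doteq\mathrm{maj}(\hat x,\hat z,Sc)$; $\;\hat u\doteq(\hat x\oplus\hat z\oplus Sc)\setminus h_w$ | $c=\mathrm{maj}(\hat x,\hat z,{\sim}(\hat x+\hat z))$ |
| $\mathrm{ite}(b,x,z)$ | $Sg\sqsubseteq g$; $\;[g]_0\leftrightarrow b$; $\;[g]_{W-1}\leftrightarrow b$; $\;\hat u\doteq(g\,\&\,\hat x)\mid(\hat z\setminus g)$ | $g=\mathrm{ite}(b,\mathbb 1,0)$ |
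| $x=z$ | $d\doteq(\hat x\oplus\hat z)\mid Sd$; $\;(x=z)\leftrightarrow\neg[d]_{W-1}$ | $d=(\hat x\oplus\hat z)\mid-(\hat x\oplus\hat z)$ |

These laws are sound. The term $c$ is the vector of outgoing carries, and $g$ copies $b$ to every position. The term $d$ has ones from the lowest position where $x$ and $z$ differ upward.

**Lemma 5.8 (Primitive completeness).** *Every valid primitive formula $\varphi$ with $O(n)$ nodes has a small derivation.*

*Proof.* Take the $O(n)$ instances of Figure 2 for the subterms of $\varphi$. Call the terms $\hat u,h_w,c,g,d$ *tracks*. Replace each track, where Figure 2 displays it, by its own fresh variable. Replace each bit-vector equation of $\varphi$ by a fresh Boolean variable. The laws become a conjunction $H$ of equations of the form in Layer 2, and a propositional formula $\Theta$ over bits and Boolean variables. The formula $\varphi$ becomes a propositional formula $\varphi^\circ$.

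We claim that the local formula $H\Rightarrow(\Theta\Rightarrow\varphi^\circ)$ is valid. Take an assignment that satisfies $H\wedge\Theta$. A constraint $Sh\sqsubseteq h$ makes the bits of $h$ nondecreasing. So each $h_w$ is the intended mask, and each $g$ is constant.

Give each bit-vector variable of $\varphi$ the value held by its track. By induction on subterms, the track of $u$ holds the zero-extended value of $u$, and each fresh Boolean variable holds the truth value of its equation. For $+$ and $=$, this uses that the recurrences determine $c$ and $d$ bit by bit. Since $\varphi$ is valid, $\varphi^\circ$ is true.

Derive the local formula by Lemma 5.7 and substitute the original terms back. Now $H$ and $\Theta$ are conjunctions of instances of laws, and modus ponens gives $\varphi$. ∎

### 5.4 Layer 4: The Remaining Operators

Figure 3 gives each non-primitive subterm $u$ a defining formula $\delta_u(y)$, which holds exactly when $y=u$. The corresponding law is $\delta_u(u)$.

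**Figure 3.** Defining laws. Here $w=\mathrm{size}(x)$, and $\mathrm{msb}(v)$ says that the extracted top bit of $v$ equals $1{:}1$. Except in the last two rows, $\delta_u(y)$ equates $y$ with the expression shown.

| $u$ | Definition |
|---|---|
| $x\mid z$; $\;x\oplus z$ | ${\sim}({\sim}x\,\&\,{\sim}z)$; $\;(x\mid z)\setminus(x\,\&\,z)$ |
| $1$; $\;-x$; $\;x-z$ | ${\sim}(\mathbb 1+\mathbb 1)$; $\;{\sim}x+1$; $\;x+(-z)$ |
| numeral $c\ge2$ | $\lfloor c/2\rfloor+\lfloor c/2\rfloor+(c\bmod2)$, a sum of three numerals |
| $x\cdot0$; $\;x\ \mathrm{udiv}\ 0$ | $0$; $\;\mathbb 1$ |
| $x\cdot1$, $\;x\ll0$, $\;x\gg0$ | $x$ |
| $x\cdot c$, $\;c\ge2$ | $x\cdot\lfloor c/2\rfloor+x\cdot\lfloor c/2\rfloor+x\cdot(c\bmod2)$ |
| $\mathrm{sext}(k,x)$ | $\mathrm{ite}(\mathrm{msb}(x),{\sim}\mathrm{zext}(k,{\sim}x),\mathrm{zext}(k,x))$ |
| $x<_u z$; $\;x<_s z$ | $\mathrm{msb}(\mathrm{zext}(1,x)-\mathrm{zext}(1,z))$; the same with $\mathrm{sext}$ |
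| other comparisons | $<_u$ or $<_s$, swapped or negated as needed |
| $x\ \mathrm{urem}\ c$ | $x-(x\ \mathrm{udiv}\ c)\cdot c$ |
| $x\ll k$, $\;k>0$ | $(x\ll(k-1))+(x\ll(k-1))$ |
| $x\gg k$, $\;k>0$ | $\mathrm{low}_w(\mathrm{zext}(1,x\gg(k-1))\ \mathrm{udiv}\ 2)$ |
| $x\gg_a k$ | $\mathrm{ite}(\mathrm{msb}(x),{\sim}(({\sim}x)\gg k),x\gg k)$ |
| $\mathrm{concat}(x,z)$, $\;k=\mathrm{size}(z)$ | $(\mathrm{zext}(k,x)\ll k)+\mathrm{zext}(w,z)$ |
| $\mathrm{extract}(h,l,x)$, $\;0<l\le h-l$ | $\mathrm{low}_{h-l+1}(x\gg l)$ |
| $\mathrm{extract}(h,l,x)$, $\;0<h-l<l$ | $\mathrm{concat}(\mathrm{extract}(h,l+1,x),\mathrm{extract}(l,l,x))$ |
| $x\ \mathrm{udiv}\ c$, $\;c>0$ | $y'\cdot c\le_u x'\wedge x'<_u y'\cdot c+c$, where $v'=\mathrm{zext}(w,v)$ |
| $\mathrm{repeat}(k,x)$ | $y=(y\ll w)+\mathrm{zext}((k-1)w,x)$ |

In the division row nothing overflows, because $(y+1)c<2^{2w}$. The repetition row says $(1-2^w)y\equiv x\pmod{2^{kw}}$. The repeated vector solves this congruence, and the solution is unique because $1-2^w$ is odd.

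*Proof of Theorem 5.1.* We have seen that all the laws are sound. Let $\varphi$ be valid and linear, with a non-primitive subterm $u$. For a fresh variable $y$, the formula
$$\varphi'\;:=\;\delta_u(y)\Rightarrow\varphi[y/u]$$
is valid and linear. Substituting $u$ for $y$ in a derivation of $\varphi'$ yields $\delta_u(u)\Rightarrow\varphi$. One law and modus ponens then yield $\varphi$.

To count these eliminations, let $\kappa(u)$ be one plus the sum of $\kappa$ over the distinct non-primitive nodes that the definition of $u$ introduces. This number depends only on the operator of $u$, its indices and its operand widths. The definitions are not circular. A recursive row refers to one shared instance of itself with a smaller surcharge, and otherwise only to nodes of bounded $\kappa$. Every other row refers to boundedly many nodes, whose charges are at most a constant times that of $u$. Hence $\kappa(u)$ is at most a constant times the charge of $u$.

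Each elimination lowers the sum of $\kappa$ over the formula and adds $O(1)$ nodes. After $O(n)$ eliminations we reach a valid primitive formula with $O(n)$ nodes, and Lemma 5.8 applies.

If $\varphi$ is unsatisfiable, assume $\varphi$ and derive $\varphi\Rightarrow\bot$. Modus ponens gives $\bot=\top$, and TRUE_ELIM gives $\bot$. All widths, positions and strides in the construction are $O(w)$, and all other numerals are $2^{O(n)}$. This gives the bound in bits. ∎

*Proof of Corollary 5.2.* Consider a step that uses $e$. The generic instance with the same widths and indices is valid and has bounded weight. Derive it by Theorem 5.1 and substitute the step's arguments. Discharge its hypotheses by modus ponens from the step's premises, and apply TRUE_ELIM. (Keel can also discharge a constant hypothesis by evaluation. An EVALUATE step supplies the premise in that case.) The arguments are already in the certificate, so the number of new steps and terms is bounded in terms of $e$ alone. ∎

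**The dependence on the weight.** Satisfiability of formulas with bitwise operators, equality and left shift by one is PSPACE-complete when widths are written in binary [9]. These formulas are linear, with weight at most proportional to their length. So, unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound polynomial-time checker has certificates of $(n+\log w)^{O(1)}$ bits for all unsatisfiable linear formulas.

## 6 No Last Table for Unrestricted Operators

A *sound polynomial-time checker* is a polynomial-time algorithm $V$ that accepts $(\varphi,\pi)$ only if $\varphi$ is unsatisfiable. This covers any extension of Keel to unbounded widths that remains sound and runs in linear time, whatever its table or certificate format.

**Theorem 6.1 (Speed-up by one entry).** *Let $V$ be a sound polynomial-time checker, and let $\omega$ be one of the nine restricted operators. There are $\varepsilon>0$ and a sound entry $F\to\bot$ with one index parameter $k\ge3$ such that:*

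1. *every operator of $F$ other than $\omega$ is used linearly, with charge bounded independently of $k$;*
2. *with the entry in the table, the instance $F_k$ on distinct variables has a three-step certificate of $O(\log k)$ bits;*
3. *for all large $k$, every certificate that $V$ accepts for $F_k$ has more than $k^\varepsilon$ bits.*

**Lemma 6.2 (Moving bits).** *For each $\omega$ there is a pattern $\mathrm{Sh}(x,y)$, with indices $0<d<K$ and auxiliary variables, in which all other operators are linear and have bounded charge. For $x,y$ of width $K$, some values of the auxiliary variables satisfy it exactly when $y=2^dx\bmod2^K$.*

*Proof.* At any width $m>a$, the term $P_a=\mathrm{zext}(m-a,{\sim}0{:}a)+1$ has value $2^a$ and bounded weight.

*Left shift, multiplication, concatenation.* Equate $y$ with $x\ll d$, with $x\cdot P_d$, or with $\mathrm{low}_K(\mathrm{concat}(x,0{:}d))$.

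*Extraction, right shifts, division.* Take $z$ of width $K+d$, and require $\mathrm{low}_d(z)=0$ and $y=\mathrm{low}_K(z)$. Equate $x$ with the top $K$ bits of $z$. These are given by each of
$$\mathrm{extract}(K+d-1,d,z),\quad\mathrm{low}_K(z\gg d),\quad\mathrm{low}_K(z\gg_a d),\quad\mathrm{low}_K(z\ \mathrm{udiv}\ P_d).$$

*Repetition.* If $u$ has width $a$, then $\mathrm{repeat}(2,u)$ has value $(2^a+1)u$. Therefore
$$\mathrm{low}_{2K}(\mathrm{repeat}(2,\mathrm{zext}(d,x)))-\mathrm{zext}(K,x)=\mathrm{repeat}(2,y)-\mathrm{zext}(K,y)$$
says $2^{K+d}x\equiv2^Ky\pmod{2^{2K}}$, as required.

*Remainder.* The multiples of $2^a+1$ below $2^{2a}$ are the numbers $(2^a+1)u$ with $u<2^a$. So $\mathrm{repeat}(2,u)$ is the unique $z$ of width $2a$ with $z\ \mathrm{urem}\ (P_a+1)=0$ and $\mathrm{low}_a(z)=u$. Use this twice in the previous case. ∎

A *bounded machine* is a deterministic one-tape machine whose first and last cells hold end markers. It starts on the left marker, never moves outward from a marker, and stays in place once it halts. Its input is a string over $\{0,1,\mathrm{blank}\}$ that fills the other cells.

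**Lemma 6.3 (Runs as entries).** *From a bounded machine $M$ one can compute a pattern $F^M$ that satisfies condition (1) of Theorem 6.1. For $k\ge3$, the instance $F^M_k$ is satisfiable exactly when $M$ accepts some input on a tape of $k$ cells in fewer than $k^2$ steps.*

*Proof.* Write a configuration as a row of $k$ symbols. Each records a cell's content, and also the control state if the head is there. Concatenate the first $k^2$ rows into a string $\sigma$ of length $K=k^3$. There is a function $g$, independent of $k$, with
$$\sigma_i=g(\sigma_{i-k-1},\sigma_{i-k},\sigma_{i-k+1})\qquad(k\le i<K),$$
where $\sigma_{-1}$ is any symbol without a head. This also holds at row boundaries. A neighbour affects a cell only when a head moves from it onto that cell, and no head moves outward from a marker.

Encode symbols by $b$ bits, with the zero code denoting a symbol without a head. Represent $\sigma$ by variables $Y_1,\dots,Y_b$ of width $K$. Let $L_j=\mathrm{zext}(K-j,{\sim}0{:}j)$ be the mask of the $j$ low bits. The pattern $F^M$ is the conjunction of:

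- $\mathrm{Sh}(Y_a,Z_a)$ with $d=k-1$, for each $a$;
- $\big(Y_a\oplus g_a(SSZ,SZ,Z)\big)\sqsubseteq L_k$ for each $a$, where the bitwise term $g_a$ computes bit $a$ of $g$;
- three bitwise equations, under the masks $L_1$, $L_{k-1}\setminus L_1$ and $L_k\setminus L_{k-1}$, which say that the first row is an initial configuration;
- $\mathrm{acc}(Y)\ne0$, where the bitwise term $\mathrm{acc}$ detects an accepting control state.

The first row determines all later symbols by induction on $i$. So the solutions are exactly the accepting runs. ∎

*Proof of Theorem 6.1.* For a program $e$, let $M_e$ be the following bounded machine. It counts its $k$ cells in binary, which takes $O(k\log k)$ steps. It reads its input up to the first blank as a string $\pi$. It then simulates $e$ on $(k,\pi)$ with polynomial overhead, and rejects if it runs out of tape.

The map $e\mapsto F^{M_e}$ is computable. By Kleene's recursion theorem, there is a program $e$ that, on input $(k,\pi)$, writes down $F_k^{M_e}$ and runs $V(F_k^{M_e},\pi)$. Obtaining its own pattern takes a fixed amount of time, so $e$ runs in time polynomial in $\log k+|\pi|$. Put $F=F^{M_e}$, and let the entry's condition require $k\ge3$ and the intended widths.

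Suppose that some $F_k$ is satisfiable. By Lemma 6.3, $M_e$ accepts an input on $k$ cells, so $V$ accepts a certificate for $F_k$. This contradicts the soundness of $V$. Hence every $F_k$ is unsatisfiable, and the entry $F\to\bot$ is sound.

The formula $F_k$ has a bounded number of nodes, and its indices are $O(k^3)$. With the entry, we refute it by ASSUME, REWRITE and EQ_RESOLVE. This proves (2).

Finally, suppose that $V$ accepts $(F_k,\pi)$ with $|\pi|\le k^\varepsilon$. For a small enough fixed $\varepsilon$ and all large $k$, the simulation of $e$ on $(k,\pi)$ needs at most $k/2$ steps and cells. Then $M_e$ accepts $\pi$, padded with blanks, in fewer than $k^2$ steps. So $F_k$ is satisfiable, a contradiction. This proves (3). ∎

## 7 Related Work

**Rewrite tables.** The entry format and the REWRITE rule are Keel's [1], and they follow cvc5's RARE language [3]. Keel and IsaRare [4] prove entries sound one at a time. We know of no earlier completeness theorem for such a table with certificates of width-independent size.

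**Width-independent reasoning.** Niemetz et al. [5] and Berger et al. [6] reason about parametric widths through integer arithmetic, in a logic that is undecidable. The closest work is that of Bhat et al. [7], who verify automata-based decision procedures for width-independent predicates. Viewing linear and bitwise operators as automata is standard. As we recall, Bhat and coauthors have also used masks to represent several widths within one. Our contribution is to replay this reasoning with a fixed finite set of quantifier-free schemes, including for formulas whose validity depends on the widths. The checker needs no automata code. The cycle decomposition in Lemma 5.6 is the idea behind Chrobak's normal form for unary automata [14].

**Axiomatizations.** Klyachko and Menshova [8] show that, for each fixed width, the identities of $+$ and $\oplus$ have a finite basis. They do not give the basis explicitly, and it depends on the width. Our signature includes all bitwise operators. In it, Theorem 4.1 gives one explicit basis for all widths, and Corollary 4.3 adds one equation for a fixed width. The identities (A1) and (A2) and the carry recurrence are themselves well known.

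Serre [11] relates vector programs with addition to linear temporal logic, whose standard calculi include an induction principle [12]. Lemma 4.2(2) obtains such a principle from the group laws. Kovalyov [13] axiomatizes first-order Büchi arithmetic, formalizing runs of automata with quantifiers, which Keel's certificates lack.

**Lower bounds.** Kovásznai, Fröhlich and Biere [9] show that shifts by arbitrary binary constants raise the complexity from PSPACE to NEXPTIME. Möller and Rueß [15] prove an undecidability result for bit-vectors of non-fixed size. The self-reference in Theorem 6.1 is the finite form of Gödel's argument due to Friedman and Pudlák [16]. Messner [17] shows that sufficiently hard sets have no optimal proof system. Theorem 6.1 adds that one table entry achieves an exponential speed-up, and that any one of the nine operators suffices.

## 8 Conclusion

In Keel's calculus with unbounded widths, the linear part of the rewrite table can be frozen. One finite table replaces every sound linear entry at a constant cost per use, and two identities capture the equational core. If any restricted operator is freed, no sound polynomial-time checker is final, so an extension mechanism such as Keel's remains useful.

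Our results do not classify uses that lie between the two sides, such as $1\ll y$ with $y$ a variable. The constant $C_e$ that we obtain is exponential in the weight of the entry. How small it can be made for the rules that solvers actually emit remains to be measured.
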